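# HOW NOISE MOVES A FLAG: AN EXACT LAW FOR THE DISTANCE BETWEEN NOISY OPERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear operators fitted to spatiotemporal data can be compared through their *persistence-ordered invariant flags*, the nested invariant subspaces of their slowest modes. To interpret such a comparison, one needs to know how far apart noise alone puts two flags. Perturbation theory does not answer this in high dimension, where noise is far larger than the gaps between decay times. We answer it exactly for two large matrices with independent entries and entrywise correlation $\alpha$. The tangents of the principal angles between their flag levels are distributed as those between independent random subspaces, multiplied by $t=\sqrt{1-\alpha^2}$. The overlaps between levels form the Plackett copula with odds ratio $t^{-2}$, which gives the chordal flag distance in closed form. For an arbitrary bounded operator plus Gaussian noise, the squared distance per dimension at every level is asymptotically $O(t\sqrt{\log(e/t)})$. This bound involves no spectral gap or condition number, and it is optimal up to the logarithm. In contrast, the first $o(d)$ levels of two correlated $d\times d$ Gaussian matrices are asymptotically orthogonal for every fixed $t>0$.

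## 1 INTRODUCTION

In climate science, fluid dynamics and neuroscience, a dynamical operator is usually known only through noisy estimates. Two estimates of one system therefore differ, and a distance between operators is informative only when compared with the distance that noise would produce. Anonymous (2027), building on the ordered Schur form of Drmač & Mezić (2026), represents an operator by its invariant subspaces, nested by decay time, and compares these flags with a chordal distance $d_{\mathcal{FL}}$. That work proves a Lipschitz bound for perturbations with $\|E\|_F\le\delta/(4\kappa)$, where $\delta$ is a gap between eigenvalue moduli and $\kappa$ is an eigenvector condition number. Entrywise noise of fixed relative size has $\|E\|_F\asymp\sqrt d$ and lies far outside this range. We ask: *when noise is much larger than the gaps between decay times, how much of the flag survives, and at which depths?*

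For symmetric matrices, the analogous question is well understood. Eigenvector overlaps of correlated matrices are known (Allez & Bouchaud, 2012; Bun et al., 2018), and individual eigenvectors are noise sensitive (Chatterjee, 2014; Bordenave et al., 2020; Zhu & Kunisky, 2026). For non-normal matrices, the standard observable is the biorthogonal overlap of Chalker & Mehlig (1998), which Bousseyroux (2026) computes for two correlated Ginibre matrices by the replica method. It describes *oblique* spectral projectors, whereas the flag distance needs *orthogonal* projectors, which are not contour integrals of the resolvent. Gaussian smoothing bounds condition numbers and inverse eigenvalue gaps by polynomials in $d$ (Banks et al., 2023), so it controls only inverse-polynomial perturbations. The infinite-dimensional counterparts of flag levels were constructed by Dykema & Haagerup (2001) and Haagerup & Schultz (2009). Dykema & Krishnaswamy-Usha (2019) study minimal angles between such subspaces for a single operator. To our knowledge, their relative position for two correlated operators has not been determined.

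In this work, we replace each level by a smooth filter built from a fixed power of the operator. This lets us exchange powers of one random matrix for products of independent ones. For products, the joint motion of two subspaces is a reversible Markov chain with an explicit equilibrium.

**Contributions.** (1) We find the limiting law of the principal angles between the flags of two correlated random operators, and hence their flag distance. The law depends on the entries only through their correlation. (2) We prove a dimension-free and gap-free stability bound for an arbitrary operator with Gaussian noise, with the optimal power of the noise level. (3) We show that shallow flags of Gaussian operators are noise sensitive, and we locate the depth at which a flag becomes reproducible.

Sec. 2 states the results and sec. 3 evaluates them. Complete proofs are in the appendices.

## 2 METHODS

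### 2.1 FLAGS OF NOISY OPERATORS

Let $\rho_1\ge\dots\ge\rho_d$ be the eigenvalue moduli of a $d\times d$ matrix $X$.

**Definition 1 (Levels).** $P_r(X)$ is the orthogonal projector onto the sum of the generalized eigenspaces with $|\lambda|>r$, and $Q_k(X)$ is the one for $|\lambda|\ge\rho_k$. The projector for the $\ell$ largest distinct moduli is $\Pi_\ell(X)$, and its rank is $n_\ell$.

These index the same flag by radius, by dimension and by level. Primes mark objects built from a second matrix $X'$. The distances of Anonymous (2027) are

$$d_c(\Pi,\Pi')^2=\tfrac12\|\Pi-\Pi'\|_F^2=\tfrac12(\operatorname{tr}\Pi+\operatorname{tr}\Pi')-\operatorname{tr}\Pi\Pi',\qquad d_{\mathcal{FL}}^2=\sum_{\ell=1}^Ld_c(\Pi_\ell,\Pi'_\ell)^2 .$$

Rescaling $X$ does not change its flag, so we do not require $X$ to be stable.

**Definition 2 ($\alpha$-pair).** Let $\xi,\xi'$ be real random variables with mean $0$, variance $1$, all moments finite, and $\mathbb E\,\xi\xi'=\alpha\in(-1,1)$. An *$\alpha$-pair* is a pair $(X,X')$ whose entries $\sqrt d\,(X_{ij},X'_{ij})$ are independent copies of $(\xi,\xi')$. It is *Gaussian* if $(\xi,\xi')$ is jointly Gaussian. Throughout, $t=\sqrt{1-\alpha^2}$.

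**Example 2.1.** Let $B,E,E'$ be independent matrices with i.i.d. standardized entries having all moments. After rescaling, the operator $B$ and its estimate $B+\varepsilon E$ form a pair with $t=\varepsilon/\sqrt{1+\varepsilon^2}$. The two estimates $B+\varepsilon E$ and $B+\varepsilon E'$ form a pair with $\alpha=1/(1+\varepsilon^2)$.

### 2.2 THE LAW OF THE FLAG DISTANCE

Suppose $k/d\to u$ and $l/d\to v$, with $u,v\in(0,1)$. For independent uniform subspaces of dimensions $k$ and $l$, the empirical distribution of the principal angles converges weakly in probability (Wachter, 1980; Aubrun, 2021). Let $\Theta_{u,v}$ have this limiting law.

**Theorem 1 (Exact law).** *Let $(X,X')$ be an $\alpha$-pair. The following limits hold in probability.*

*(a) The empirical distribution of the principal angles between the ranges of $Q_k$ and $Q'_l$ converges weakly to the law of*

$$\arctan\big(t\tan\Theta_{u,v}\big).$$

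*(b) The overlap $d^{-1}\operatorname{tr}Q_kQ'_l$ converges to the solution $c=c_t(u,v)$ in $\big(\max(0,u+v-1),\min(u,v)\big)$ of*

$$\frac{c\,(1-u-v+c)}{(u-c)(v-c)}=\frac1{t^2}.\tag{1}$$

*(c) In particular,*

$$\frac1d\,d_c(Q_k,Q'_k)^2\longrightarrow\Delta_t(u):=\frac{2t\,u(1-u)}{t+\sqrt{t^2+4\alpha^2u(1-u)}}.\tag{2}$$

*Proof sketch.* Prop. 1 below reduces the problem to mixed moments of $X^n(X^n)^\top$ and $X'^n(X'^n)^\top$. Their limits are unchanged when powers are replaced by products of independent Gaussian pairs, and Prop. 2 solves the product model. Details are in sec. E. □

Equation (1) defines the constant-odds-ratio copula of Plackett (1965). When $Q_k$ and $Q'_l$ have ranks $k$ and $l$, we have $\operatorname{tr}Q_kQ'_l=\sum_{i\le k,\,j\le l}\langle z_i,z'_j\rangle^2$ for the ordered Schur vectors $z_i,z'_j$. The squared overlaps of the two Schur bases therefore converge to that copula.

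**Corollary 1 (The flag distance).** *For a Gaussian $\alpha$-pair and $L<d/2$ with $L/d\to\lambda$, in probability,*

$$\frac{d_{\mathcal{FL}}(X,X')^2}{d^2}\longrightarrow\frac12\int_0^{2\lambda}\Delta_t(u)\,du .$$

*For $\lambda=1/2$ the limit is $t(\arcsin\alpha-\alpha t)/(8\alpha^3)$. It takes the value $1/12$ at $\alpha=0$ and is asymptotic to $\pi t/16$ as $t\to0$.*

The normalized distance thus grows like the square root of the noise level.

### 2.3 STABILITY WITHOUT SPECTRAL GAPS

The same power of $t$ holds, up to a logarithm, in the presence of any signal. A *complex* Gaussian $\alpha$-pair is $(G_1+iG_2,\,G_1'+iG_2')/\sqrt2$, formed from two independent real Gaussian $\alpha$-pairs. The letter $C$ denotes absolute constants.

**Theorem 2 (Dimension-free stability).** *Let $X=A+\sigma G$ and $X'=A+\sigma G'$, where $A$ is deterministic, $\sigma>0$, and $(G,G')$ is a Gaussian $\alpha$-pair with $\alpha\ge0$.*

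*(a) In the real case, for every $K\ge0$,*

$$\limsup_{d\to\infty}\ \sup_{\|A\|\le K}\ \max_{1\le k\le d}\ \frac1d\,\mathbb E\,d_c(Q_k,Q_k')^2\le C\Big(2+\frac K\sigma\Big)\,t\sqrt{\log(e/t)} .$$

*(b) In the complex case, for every $d$, every $A\in\mathbb C^{d\times d}$ and every $r_0\ge\sigma$,*

$$\frac1{r_0}\int_0^{r_0}\frac1d\,\mathbb E\,d_c(P_r,P_r')^2\,dr\le C\,t\sqrt{\log\frac{e\,r_0}{\sigma t}} .$$

*Proof sketch.* The filter of degree $n$ approximates a level with squared error $O(\log n/n)$ per dimension. Its mean squared gradient is controlled by the Laplacian of a plurisubharmonic function of logarithmic growth, so the noise contributes $O(t^2n)$. We then optimize over $n$. Details are in sec. C. □

**Remark 1 (Scope and sharpness).** The matrix $A$ may be defective and may have repeated moduli. The theorem covers two estimates of $A+\sigma_0G_0$ with independent Gaussian errors of size $\varepsilon$, where $G_0$ is Gaussian and $t\le\sqrt2\,\varepsilon/\sigma_0$. The shared term cannot be dropped: for $A=I$ and $\sigma_0=0$, the two flags are independent and orthogonally invariant for every $\varepsilon>0$. The power of $t$ is optimal, because $\Delta_t(1/2)=t/(2+2t)$.

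### 2.4 SHALLOW FLAGS

Applications often keep only a few levels, which are invisible at the scale of Theorem 1.

**Theorem 3 (Noise sensitivity).** *Let $(X,X')$ be a Gaussian $\alpha$-pair and let $1\le k=o(d)$. Let $\Pi(X)$ be any measurable choice of orthogonal projector of rank at most $k$ such that $\Pi(OXO^\top)=O\,\Pi(X)\,O^\top$ for every orthogonal $O$. Then $\mathbb E\operatorname{tr}\Pi(X)\Pi(X')=o(k)$. In particular, if $L=o(d)$, then*

$$\frac{d_{\mathcal{FL}}(X,X')^2}{\frac12\sum_{\ell\le L}(n_\ell+n'_\ell)}\longrightarrow1\quad\text{in probability.}$$

*Proof sketch.* An equivariant matrix polynomial of bounded degree cannot concentrate on $o(d)$ directions. Hence $\Pi$ has almost no weight in low Hermite degrees. Details are in sec. F. □

The denominator is the squared distance between flags with these signatures whose levels are orthogonal.

### 2.5 FROM INVARIANT SUBSPACES TO A MARKOV CHAIN

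Invariant subspaces can be recovered from limits of powers (Haagerup & Schultz, 2009; Nayak, 2023). We need a version in which the power does not grow with $d$. Write $|B|^2=B^*B$, and put

$$F(M)=I-(I+MM^*)^{-1},\qquad F_{n,r}(X)=F\big((X/r)^n\big),$$

$$D_r(\eta)=\frac1{2\pi}\int_0^{2\pi}\log\det\big(|I-e^{i\theta}X/r|^2+\eta^2I\big)\,d\theta-2\sum_{j}\log^+(\rho_j/r).\tag{3}$$

**Proposition 1 (Finite-time filter).** *Let $X$ be any square matrix, $n\ge1$ and $r,\delta>0$. Set $r_\pm=re^{\pm\delta}$ and $\eta=e^{-n\delta}$. Then*

$$\|P_r-F_{n,r}\|_F^2\le\#\{j:r_-\le\rho_j\le r_+\}+(n+1)\big(D_{r_-}(\eta)+D_{r_+}(\eta)\big).$$

*Proof sketch.* Powers of the diagonal Schur blocks are Taylor coefficients of their resolvents, and subharmonicity bounds these coefficients. Details are in sec. B. □

**Definition 3 (Squeezed pair).** Let $V$ and $\widetilde W$ be independent uniform subspaces of $\mathbb R^d$, of dimensions $k$ and $l$. Set $W=\big(\Pi_V+t(I-\Pi_V)\big)\widetilde W$, where $\Pi_V$ projects orthogonally onto $V$. We call $(V,W)$ a *squeezed pair*.

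**Proposition 2 (Exact equilibrium).** *Let $(V,W)$ be a squeezed pair and $(G,G')$ an independent Gaussian $\alpha$-pair. Then $(GV,G'W)$ is again a squeezed pair, for all $d$, $k$ and $l$.*

*Proof sketch.* We write down the transition density and check detailed balance. Details are in sec. D. □

## 3 EXAMPLES

All values in this section are evaluations of the formulas above.

**The middle level.** The angle $\Theta_{1/2,1/2}$ is uniform on $[0,\pi/2]$ (Aubrun, 2021). Hence the tangents of the angles between the slow halves of $X$ and $X'$ follow the half-Cauchy law of scale $t$. A typical angle has order $t$, but a fraction of order $t$ of the angles exceeds $\pi/4$. This heavy tail explains why the squared distance has order $t$ rather than $t^2$.

**Choosing the depth.** Put $\omega_t(u)=1-\Delta_t(u)/u$. For a Gaussian pair, Theorems 1 and 3 combine into one statement for all depths:

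$$\max_{1\le k\le d}\Big|\tfrac1k\,\mathbb E\operatorname{tr}Q_kQ'_k-\omega_t(k/d)\Big|\longrightarrow0 .$$

To see this, pass to a subsequence of maximizers with $k/d\to u$. Theorem 3 covers $u=0$, Theorem 1 covers $0<u<1$, and counting dimensions covers $u=1$. By (1), two levels share at least half of their mass in the limit exactly when

$$u\ge\frac{2t^2}{1+3t^2}.$$

| $\omega_t(u)$ | $u=0.01$ | $u=0.05$ | $u=0.25$ | $u=0.5$ |
|---|---|---|---|---|
| $t=0.1$ | 0.385 | 0.651 | 0.845 | 0.909 |
| $t=0.3$ | 0.093 | 0.299 | 0.618 | 0.769 |
| $t=0.5$ | 0.038 | 0.157 | 0.465 | 0.667 |
| $t=1$ | 0.010 | 0.050 | 0.250 | 0.500 |

Table 1: Limiting fraction of a level of dimension $ud$ that survives noise of level $t$. The last row is chance.

## 4 CONCLUSION

The deep levels of a persistence flag survive noise that far exceeds the gaps between decay times. For random operators, their relative position is that of independent subspaces with all tangents multiplied by $t$. This gives a closed-form reference value for the flag distance. Up to a logarithm, the same noise dependence is an upper bound for every bounded operator with Gaussian noise.

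**Limitations and future work.** Our noise is independent across entries, whereas least squares errors are correlated through the data. Theorem 3 concerns operators without isolated slow modes, so it makes no claim about well-separated climate modes. We give no convergence rate in Theorem 1, and we do not know whether the logarithm in Theorem 2 is necessary.

## A NOTATION AND STANDARD FACTS

We write $\tau=d^{-1}\operatorname{tr}$ and $\|B\|_q=(\mathbb E\,\tau|B|^q)^{1/q}$. The operator norm is $\|B\|$. We set

$$\psi(B)=\log\det(I+B^*B).$$

Thus $\psi(B)\le\|B\|_F^2$, and passing to a submatrix does not increase $\psi$. We use the following facts.

**(F1) Moments.** Consider a word in finitely many independent $\alpha$-pairs and their transposes. Its normalized trace converges in $L^2$ to a sum over the noncrossing pairings that match each untransposed letter with a transposed one. Each pairing contributes the product of the entry correlations ($1$, $\alpha$ or $0$) of the matched matrices. This is Wigner's moment count, in which only walks traversing each edge of a tree once in each direction survive (Voiculescu, 1991; Dykema, 1993).

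For Gaussian pairs, words may also contain a bounded deterministic sequence $A$ converging in $*$-moments to an operator $a$. The limit is then that of $a$ together with circular elements free from it, for real and complex noise alike (Voiculescu, 1991; Collins & Śniady, 2006).

**(F2) Functions of polynomials.** Let $S$ be a positive semidefinite polynomial in these matrices. Its limiting spectral law $\nu$ has compact support. If $f$ is continuous with polynomial growth and $p$ is a polynomial, then $\|f(S)-p(S)\|_q^q\to\int|f-p|^q\,d\nu$. By the Weierstrass theorem and Hölder's inequality, normalized traces of words in such matrices $f(S)$ converge in $L^1$. Their limits are constants determined by the limiting mixed moments of the matrices $S$.

**(F3) Spectra.** The empirical eigenvalue distribution of either member of an $\alpha$-pair converges in probability to the uniform law on the unit disk (Tao & Vu, 2010). For $A$ as in (F1) and Gaussian $G$, that of $A+G$ converges in probability to the Brown measure $\mu$ of $a$ plus a free circular element. This is due to Śniady (2002) for complex $G$, and it extends to real $G$ by the universality principle of Tao & Vu (2010). The measure $\mu$ is supported in $|z|\le\|a\|+2$ and has density at most $1/\pi$ (Belinschi et al., 2024, Thm. 1.3 of the arXiv version).

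**The function $\psi$.** If $B(w)$ is holomorphic with derivative $\dot B$, differentiating twice gives

$$\partial_w\bar\partial_w\,\psi(B)=\big\|(I+BB^*)^{-1/2}\,\dot B\,(I+B^*B)^{-1/2}\big\|_F^2 .\tag{4}$$

In particular, $\psi(B(w))$ is subharmonic.

## B THE FINITE-TIME FILTER

**Lemma 1 (Trapping the filter).** *Let $M$ be square and $F=F(M)$.*

*(i) Suppose $MU\subseteq V$ and $\dim U=\dim V$. Let $M_{11}:U\to V$ and $M_{22}:U^\perp\to V^\perp$ be the diagonal blocks of $M$. Then $\operatorname{tr}(I-\Pi_V)F\le\psi(M_{22})$. If $M_{11}$ is invertible, then $\operatorname{tr}\Pi_V(I-F)\le\psi(M_{11}^{-1})$.*

*(ii) For orthogonal projectors $\Pi^-\le\Pi\le\Pi^+$,*

$$\|\Pi-F\|_F^2\le\operatorname{tr}(\Pi^+-\Pi^-)+\operatorname{tr}\Pi^-(I-F)+\operatorname{tr}(I-\Pi^+)F .$$

*Proof.* (i) The compression of $MM^*$ to $V^\perp$ is $M_{22}M_{22}^*$. For a positive definite matrix, the compression of the inverse dominates the inverse of the compression. Hence $\operatorname{tr}(I-\Pi_V)F\le\sum s^2/(1+s^2)$, summed over the singular values of $M_{22}$. Next, $MM^*\ge M\Pi_UM^*=M_{11}M_{11}^*\oplus0$. Hence $\operatorname{tr}\Pi_V(I-F)\le\sum1/(1+s^2)$, summed over those of $M_{11}$. Both claims follow from $x/(1+x)\le\log(1+x)$.

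(ii) Since $0\le F\le I$, we have $\|\Pi-F\|_F^2\le\operatorname{tr}\Pi(I-F)+\operatorname{tr}(I-\Pi)F$. Replacing $\Pi$ by $\Pi^-$ in the first term costs at most $\operatorname{tr}(\Pi-\Pi^-)$. Replacing it by $\Pi^+$ in the second costs at most $\operatorname{tr}(\Pi^+-\Pi)$. □

**Lemma 2 (Taylor coefficients).** *If $\Phi(w)=\sum_j\Phi_jw^j$ is holomorphic near the closed unit disk, then*

$$\psi(\Phi_n)\le\frac{n+1}{2\pi}\int_0^{2\pi}\psi\big(\Phi(e^{i\theta})\big)\,d\theta .$$

*Proof.* Let $m=n+1$, and let $\zeta$ run over the $m$th roots of unity. The function

$$\Psi(w)=\frac1m\sum_\zeta(\zeta w)^{-n}\Phi(\zeta w)=\sum_{j\ge0}\Phi_{n+jm}w^{jm}$$

is holomorphic, and $\Psi(0)=\Phi_n$. On $|w|=1$, Cauchy–Schwarz gives $|\Psi(w)|^2\le\sum_\zeta|\Phi(\zeta w)|^2$. The map $S\mapsto\log\det(I+S)$ is increasing and subadditive on positive semidefinite matrices. So $\psi(\Psi(w))\le\sum_\zeta\psi(\Phi(\zeta w))$ on the circle. The submean inequality for $\psi\circ\Psi$ finishes the proof. □

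*Proof of Prop. 1.* The expression (3) is continuous in $(r,\eta)$, and the eigenvalue count is right-continuous in $\delta$. We may therefore assume that no eigenvalue has modulus $r_\pm$. By Jensen's formula,

$$D_s(\eta)=\frac1{2\pi}\int_0^{2\pi}\psi\big(\eta(I-e^{i\theta}X/s)^{-1}\big)\,d\theta .\tag{5}$$

Apply Lemma 1(ii) with $M=(X/r)^n$, $\Pi^-=P_{r_+}$ and $\Pi^+=P_{r_-}$. The first term is at most the eigenvalue count. We bound the other two by Lemma 1(i), with $U=V$ the corresponding invariant subspace.

*Fast block.* Let $X_{22}$ be the compression of $X$ to $\ker P_{r_-}$. The matrix $B=X_{22}/r_-$ has spectral radius below $1$. The function $\Phi(w)=\eta(I-wB)^{-1}$ has $\Phi_n=(X_{22}/r)^n=M_{22}$. On the unit circle it is a diagonal block of $\eta(I-wX/r_-)^{-1}$. Lemma 2 and (5) give $\psi(M_{22})\le(n+1)D_{r_-}(\eta)$.

*Slow block.* Let $X_{11}$ be the restriction of $X$ to the range of $P_{r_+}$. The matrix $B=r_+X_{11}^{-1}$ has spectral radius below $1$. The function

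$$\Phi(w)=\eta\,wB(I-wB)^{-1}=-\eta\,(I-w^{-1}X_{11}/r_+)^{-1}$$

has $\Phi_n=(X_{11}/r)^{-n}=M_{11}^{-1}$. The same argument gives $\psi(M_{11}^{-1})\le(n+1)D_{r_+}(\eta)$. □

## C STABILITY BOUNDS

The next lemma uses a standard principle of pluripotential theory: logarithmic growth limits the mass of the Laplacian.

**Lemma 3 (Gaussian estimates).** *Let $X=A+\sigma G$ and $X'=A+\sigma G'$, for a complex Gaussian $\alpha$-pair with $\alpha\ge0$. For all $A,d,n,r,\eta$,*

$$\|F_{n,r}(X)-F_{n,r}(X')\|_2^2\le8t^2n,\qquad\mathbb E\,D_r(\eta)\le\frac{2d\,\eta r}\sigma .$$

*Proof. Step 1: a bound on the Laplacian.* Let $p$ be a scalar polynomial of degree $n$. Put $h(X)=\psi(p(X))$ and $\mathcal L=\sum_{ij}\partial_{X_{ij}}\bar\partial_{X_{ij}}$. The function $g(w)=\mathbb E\,h(A+wG)$ is radial, and it is subharmonic by (4). It is at most $2nd\log|w|+O(1)$ as $|w|\to\infty$. Hence $s\mapsto g(e^s)$ is convex with slope at most $2nd$. The derivatives of $h$ grow at most polynomially, so the heat equation gives $\sigma g'(\sigma)=(2\sigma^2/d)\,\mathbb E\,\mathcal Lh(X)$. Therefore

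$$\frac{\sigma^2}d\,\mathbb E\,\mathcal Lh(X)\le nd.\tag{6}$$

*Step 2: the filter.* The derivative of $F$ at $M$ in the direction $E$ is $J+J^*$, where

$$J=(I+MM^*)^{-1/2}\Big[(I+MM^*)^{-1/2}E(I+M^*M)^{-1/2}\Big](I+M^*M)^{-1/2}M^* .$$

The factors on either side of the bracket are contractions. Take $p(z)=(z/r)^n$. Regard $F_{n,r}(X)$ as a function of the $2d^2$ standard normal variables $\sqrt{2d}\operatorname{Re}G_{ij}$ and $\sqrt{2d}\operatorname{Im}G_{ij}$. By (4) and (6), its mean squared gradient is at most $(4\sigma^2/d)\,\mathbb E\,\mathcal Lh\le4nd$.

For $\alpha$-correlated standard normal vectors $x,x'$, the Hermite expansion and $1-\alpha^m\le m(1-\alpha)$ give

$$\mathbb E|f(x)-f(x')|^2\le2(1-\alpha)\,\mathbb E|\nabla f|^2 .$$

Since $1-\alpha\le t^2$, the first claim follows.

*Step 3: the determinant.* Take $p(X)=(X-z)/y$ with $y>0$. By (4), $\mathcal Lh=\big(y\operatorname{tr}(|X-z|^2+y^2)^{-1}\big)^2$. So (6) gives $\mathbb E\,y\operatorname{tr}(|X-z|^2+y^2)^{-1}\le d/\sigma$. For $|z|=r$,

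$$\psi\big(\eta(I-X/z)^{-1}\big)=\int_0^{\eta r}2y\operatorname{tr}(|X-z|^2+y^2)^{-1}\,dy .$$

Taking expectations and using (5) proves the second claim. □

**Lemma 4 (Real matrices).** *Let $X$ be a member of an $\alpha$-pair and $R=2$. Alternatively, let $X=A+G$ with $G$ real Gaussian, $\|A\|\le R-2$ and $A$ convergent in $*$-moments. Let $\mu$ be the limit in (F3), let $k/d\to u\in(0,1)$, and choose $r$ with $\mu(|z|>r)=u$. Then, for every $n\ge1$,*

$$\limsup_{d\to\infty}\|Q_k-F_{n,r}\|_2^2\le CR^2\,\frac{\log(n+1)}n .$$

*Proof.* Since $\mu$ charges no circle, the largest number of eigenvalues sharing a modulus is $o(d)$ in probability. Thus $Q_k$ and $P_r$ are nested projectors of ranks $ud+o(d)$, and $\|Q_k-P_r\|_2\to0$.

Fix $s,\eta>0$. After division by $d$, both terms in the formula (3) for $D_s(\eta)$ converge in expectation. For the first term, use (F2) and dominated convergence in $\theta$. For the second, use (F3), with the tails controlled by $\sum\rho_j^2\le\|X\|_F^2$. The limits are the same for complex Gaussian noise. Lemma 3 therefore gives $\lim d^{-1}\mathbb E\,D_s(\eta)\le2\eta s$.

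Apply Prop. 1 with $\delta=2\log(n+1)/n\le2\log2$, so that $\eta=(n+1)^{-2}$. The density bound in (F3) gives

$$\limsup_{d\to\infty}\|P_r-F_{n,r}\|_2^2\le r^2(e^{2\delta}-e^{-2\delta})+\frac{2r(e^\delta+e^{-\delta})}{n+1}.$$

The claim follows because $r\le R$ and $R\ge2$. □

*Proof of Theorem 2.* (a) Rescale so that $\sigma=1$, and put $R=2+K$. Take a sequence $(d,A,k)$ attaining the limit superior. Pass to a subsequence along which $A$ converges in $*$-moments and $k/d\to u$. If $u\in\{0,1\}$, both projectors have rank $o(d)$ or both have corank $o(d)$, so the limit is $0$.

Otherwise, choose $r$ as in Lemma 4. By (F2), $\|F_{n,r}-F'_{n,r}\|_2^2$ has the same limit for real and complex noise. Lemmas 3 and 4 and the triangle inequality give

$$\limsup\|Q_k-Q'_k\|_2^2\le C\Big(t^2n+R^2\,\frac{\log(n+1)}n\Big).$$

If $Rt\ge1$, the theorem is trivial. If $Rt<1$, take $n=\lceil R\sqrt{\log(e/t)}/t\rceil$. Then $\log(n+1)\le C\log(e/t)$, and the bound follows.

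(b) Put $\Lambda=\log(er_0/(\sigma t))\ge1$, $n=\lceil\sqrt\Lambda/t\rceil+1$ and $\delta=2\Lambda/(n-1)$. Each eigenvalue is counted in Prop. 1 for a set of $r\in(0,r_0)$ of length at most $2\delta r_0$. Prop. 1 and Lemma 3 therefore bound the left side by

$$C\Big(t^2n+\delta+(n+1)\,e^{-(n-1)\delta}\,\frac{r_0}\sigma\Big).$$

Each of the three terms is at most $4t\sqrt\Lambda$. □

## D THE SQUEEZED PAIR IS STATIONARY

One step of the chain turns population canonical correlations into sample canonical correlations, whose law is due to Constantine (1963). The symmetry in Step 3 is also visible in his formula. We give a direct argument.

*Proof of Prop. 2.* All densities are relative to the product of the uniform laws on the two Grassmannians. Fix measurable choices of orthonormal bases $\mathbf V,\mathbf W$ of $V,W$. For $x=(V,W)$, put

$$\Gamma=\mathbf V^\top\mathbf W,\qquad\pi(x)=\det(I-\alpha^2\Gamma^\top\Gamma)^{-d/2}.$$

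*Step 1: the squeezed pair has density $t^{kl}\pi$.* Given $V$, the subspace $W$ is spanned by $l$ independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma=\Pi_V+t^2(I-\Pi_V)$. Such a span has density $(\det\Sigma)^{-l/2}\det(\mathbf W^\top\Sigma^{-1}\mathbf W)^{-d/2}$ (Chikuse, 1990). Substituting $\det\Sigma=t^{2(d-k)}$ and $\Sigma^{-1}=t^{-2}(I-\alpha^2\Pi_V)$ gives $t^{kl}\pi(x)$.

*Step 2: the transition density.* Given $x$, the subspaces $GV$ and $G'W$ are the column spans of

$$Z=\sqrt d\,G\mathbf V(I-\alpha^2\Gamma\Gamma^\top)^{-1/2},\qquad Z'=\sqrt d\,G'\mathbf W(I-\alpha^2\Gamma^\top\Gamma)^{-1/2}.$$

The rows of $[Z\ Z']$ are independent centered Gaussian vectors. A singular value decomposition of $\Gamma$ shows that their inverse covariance is

$$\begin{bmatrix}I&-\alpha\Gamma\\-\alpha\Gamma^\top&I\end{bmatrix}.$$

So $(Z,Z')$ has density $\pi(x)^{-1}\exp(\alpha\operatorname{tr}\Gamma^\top Z^\top Z')$ relative to the standard Gaussian law.

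Under the standard law, write $Z=\mathbf V_+a$ and $Z'=\mathbf W_+b$, where $x_+=(V_+,W_+)$ is the pair of column spans. Then $x_+$ is uniform, and $x_+,a,b$ are independent. Each of $a,b$ is a Haar orthogonal matrix times the square root of an independent Wishart matrix. Their laws are invariant under left and right orthogonal multiplication, and hence under transposition. The transition density is therefore

$$q(x,x_+)=\pi(x)^{-1}\,\mathbb E_{a,b}\exp\big(\alpha\operatorname{tr}\Gamma^\top a^\top\Gamma_+b\big).$$

*Step 3: detailed balance.* We have $\operatorname{tr}\Gamma^\top a^\top\Gamma_+b=\operatorname{tr}\Gamma_+^\top a\,\Gamma b^\top$, and $(a^\top,b^\top)$ has the law of $(a,b)$. Thus $\pi(x)q(x,x_+)$ is symmetric in $(x,x_+)$, and $t^{kl}\pi$ is stationary. □

## E THE EXACT LAW

*Proof of Theorem 1.* Put $r=\sqrt{1-u}$ and $r'=\sqrt{1-v}$, and fix $n$. Let $(G_j,G'_j)_{j\le n}$ be independent Gaussian $\alpha$-pairs, and set

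$$Y=G_1\cdots G_n,\qquad Y'=G'_1\cdots G'_n .$$

Let $(V_0,W_0)$ be an independent squeezed pair of dimensions $(k,l)$. By Prop. 2, $(V,W)=(YV_0,Y'W_0)$ is a squeezed pair for every $n$. Write

$$F=F_{n,r}(X),\quad F'=F_{n,r'}(X'),\quad\widetilde F=F(Y/r^n),\quad\widetilde F'=F(Y'/r'^n).$$

*Step 1: powers can be replaced by products.* For one matrix this principle is due to Haagerup & Larsen (2000). We need it for a correlated pair. Expand a word in $X^n(X^n)^\top$ and $X'^n(X'^n)^\top$ into letters. Draw a path that steps up at each untransposed letter and down at each transposed one. In the corresponding word in $YY^\top$ and $Y'Y'^\top$, a letter has index $j$ exactly when its step joins heights $j-1$ and $j$.

In a pairing counted by (F1), the letters between two matched letters are matched among themselves, so their net height change is zero. The two matched letters therefore join the same heights and have the same index. Hence each pairing has the same weight in both models. By (F2), for every $m\ge1$, the traces $\tau((FF')^m)$ and $\tau((\widetilde F\widetilde F')^m)$ converge in $L^1$ to the same constant.

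*Step 2: the product filter approximates $V$.* We follow a subspace through the factors, as in Newman (1986). Let $U$ be a subspace of dimension $p\le d-2$, independent of the factors. Put $U_n=U$ and $U_{j-1}=G_jU_j$. Let $T_j:U_j\to U_{j-1}$ and $B_j:U_j^\perp\to U_{j-1}^\perp$ be the diagonal blocks of $G_j$.

Condition on $U,G_{j+1},\dots,G_n$. The restrictions of $G_j$ to $U_j$ and $U_j^\perp$ are independent Gaussian maps, and the first determines $U_{j-1}$. The Wishart and inverse Wishart means give

$$\mathbb E\,B_j^\top B_j=\frac{d-p}d\,I,\qquad\mathbb E\,(T_j^\top T_j)^{-1}=\frac d{d-p-1}\,I .$$

The blocks of $M=Y/r^n$ are $M_{11}=r^{-n}T_1\cdots T_n$ and $M_{22}=r^{-n}B_1\cdots B_n$. Integrating out $G_1,G_2,\dots$ in turn gives

$$\mathbb E\|M_{22}\|_F^2=(d-p)\Big(\frac{d-p}{dr^2}\Big)^n,\qquad\mathbb E\|M_{11}^{-1}\|_F^2=p\Big(\frac{dr^2}{d-p-1}\Big)^n .$$

Fix $0<\epsilon<\min(u,1-u)$. Choose $U^-\subset V_0\subset U^+$ of dimensions $(u\mp\epsilon)d+O(1)$, respectively, as functions of $V_0$. Lemma 1, applied with the projectors onto $YU^\pm$, yields

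$$\limsup_{d\to\infty}\|\Pi_V-\widetilde F\|_2^2\le2\epsilon+(1+\epsilon/r^2)^{-n}+(1-\epsilon/r^2)^n .$$

Since $\epsilon$ is arbitrary, the left side tends to $0$ as $n\to\infty$. The same holds for $\Pi_W-\widetilde F'$.

*Step 3: comparison.* For contractions $H,H',J,J'$, telescoping gives

$$\mathbb E\big|\tau((HH')^m)-\tau((JJ')^m)\big|\le m\big(\|H-J\|_2+\|H'-J'\|_2\big).$$

Combine this with Lemma 4 and Steps 1 and 2. Let $d\to\infty$ and then $n\to\infty$. It follows that whenever $\tau((\Pi_V\Pi_W)^m)$ converges in probability to a constant for squeezed pairs, $\tau((Q_kQ'_l)^m)$ converges in probability to the same constant.

*Step 4: angles.* The principal vectors of $\widetilde W$ in Definition 3 have the form $e_i\cos\theta_i+f_i\sin\theta_i$, with $e_i\in V$ and $f_i\in V^\perp$. Squeezing maps them to the mutually orthogonal vectors $e_i\cos\theta_i+tf_i\sin\theta_i$. The angles between $V$ and $W$ are therefore $\arctan(t\tan\theta_i)$. For any two orthogonal projectors, $\operatorname{tr}(\Pi\Pi')^m$ is the sum of the $2m$th powers of the cosines of their principal angles. Step 3 and the method of moments on $[0,1]$ prove (a).

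*Step 5: overlap.* By rotation, let $V$ be spanned by the first $k$ coordinate vectors. Then $W$ is the column span of the matrix with rows $\sqrt{w_i}\,z_i^\top$. Here the $z_i\in\mathbb R^l$ are independent standard normal vectors, $w_i=1$ for $i\le k$, and $w_i=t^2$ otherwise. Put $S=\sum_iw_iz_iz_i^\top$ and $S_i=S-w_iz_iz_i^\top$. The Sherman–Morrison formula gives

$$(\Pi_W)_{ii}=\frac{w_is_i}{1+w_is_i},\qquad s_i=z_i^\top S_i^{-1}z_i .$$

The matrix $S_i$ dominates $t^2$ times a Wishart matrix with $d-1$ degrees of freedom. Since $v<1$, we have $\|S_i^{-1}\|=O(1/d)$ with probability tending to $1$. Given $S_i$, the variable $s_i$ has mean $\operatorname{tr}S_i^{-1}$ and variance $2\operatorname{tr}S_i^{-2}$. Also $0\le\operatorname{tr}S_i^{-1}-\operatorname{tr}S^{-1}\le\|S_i^{-1}\|$.

With $s=\operatorname{tr}S^{-1}$, it follows that $\max_i\mathbb E\,|(\Pi_W)_{ii}-w_is/(1+w_is)|\to0$. Sum over $i\le k$ and over $i>k$. The overlap $c=\tau(\Pi_V\Pi_W)$ then satisfies, in probability,

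$$c=\frac{us}{1+s}+o(1),\qquad v-c=\frac{(1-u)\,t^2s}{1+t^2s}+o(1).$$

The sum of the two fractions increases strictly from $0$ to $1$ as a function of $s$. So $s$ converges to a constant in $(0,\infty)$. In the limit, $c/(u-c)=s$ and $(v-c)/(1-u-v+c)=t^2s$. This is (1), and Step 3 gives (b).

*Conclusion.* For $u=v$, the limit $x=u-c$ of $d_c^2/d$ is the positive root of $\alpha^2x^2+t^2x=t^2u(1-u)$. This is (2). □

*Proof of Corollary 1.* Almost surely, equal moduli occur only within conjugate pairs. The number $N$ of real eigenvalues is $o(d)$ in probability, by (F3). Hence $2\ell-N\le n_\ell\le2\ell$, and $\|\Pi_\ell-Q_{2\ell}\|_F^2\le N+1$ for all $\ell\le L$. The same holds for $X'$. Therefore, in probability,

$$d_{\mathcal{FL}}^2=\sum_{\ell\le L}d_c(Q_{2\ell},Q'_{2\ell})^2+o(d^2).$$

Theorem 1(c) and dominated convergence give the integral. For $\alpha\ne0$ and $y=2u-1$, we have $\Delta_t=t\big(\sqrt{1-\alpha^2y^2}-t\big)/(2\alpha^2)$. The closed form follows from $\int_0^1\sqrt{1-\alpha^2y^2}\,dy=\frac12\big(t+\alpha^{-1}\arcsin\alpha\big)$. □

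## F SHALLOW FLAGS ARE NOISE SENSITIVE

We adapt the small-set argument of Kahn et al. (1988), with a fourth-moment bound for equivariant matrix polynomials in place of hypercontractivity. Nearly orthogonal bases of invariants are used in a related way by Kunisky et al. (2024).

*Proof of Theorem 3.* Let $H_m$ be the entrywise projection of $\Pi(X)$ onto Hermite degree $m$. Then

$$\mathbb E\,\tau\big(\Pi(X)\Pi(X')\big)=\sum_{m\ge0}\alpha^m\|H_m\|_2^2,\qquad\sum_{m\ge0}\|H_m\|_2^2\le\frac kd.\tag{7}$$

Fix $m$. Below, $C_m$ denotes constants depending only on $m$.

*Step 1: expansion in pairings.* In terms of Wick products,

$$(H_m)_{ab}=\sum h_{ab\,i_1j_1\dots i_mj_m}\,{:}X_{i_1j_1}\cdots X_{i_mj_m}{:}$$

for a unique tensor $h$ that is symmetric in the $m$ pairs $(i_s,j_s)$. It satisfies $\|H_m\|_2^2=m!\,d^{-m-1}|h|^2$. By equivariance and uniqueness, $h$ is $O(d)$-invariant. The first fundamental theorem of invariant theory gives $h=\sum_\gamma a_\gamma\delta_\gamma$. Here $\gamma$ runs over the pairings of the $2m+2$ indices, and $\delta_\gamma$ is the corresponding product of Kronecker symbols.

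The inner product $\langle\delta_\gamma,\delta_{\gamma'}\rangle$ equals $d^{m+1}$ if $\gamma=\gamma'$, and it is at most $d^m$ otherwise. Hence $\sum_\gamma a_\gamma^2\le2\|H_m\|_2^2$ for large $d$.

*Step 2: fourth moments.* The tensor $\delta_\gamma$ produces a matrix $W_\gamma$. It is the Wick-ordered product of one word in $X,X^\top$ with the traces of some other nonempty words. By Wick's formula, $\mathbb E\operatorname{tr}(W_\gamma W_\gamma^\top)^2$ is a sum over pairings of the $4m$ letters in which no two letters from the same copy of $W_\gamma$ are matched.

Represent each trace by a polygon, and glue matched sides. A connected closed surface made of $f$ polygons, with Euler characteristic $\chi$, contributes

$$d^{\#\text{vertices}-\#\text{edges}}=d^{\chi-f}\le d^{2-f}.$$

The component containing the outer trace thus contributes at most $d$. This also holds if the outer word is empty. Every other component has $f\ge2$, because an inner trace lies in a single copy and cannot be glued to itself. Hence $\|W_\gamma\|_4\le C_m$, and Step 1 gives $\|H_m\|_4\le C_m\|H_m\|_2$.

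*Step 3: low degrees carry little weight.* By Hölder's inequality,

$$\|H_m\|_2^2=\mathbb E\,\tau(\Pi H_m)\le\|\Pi\|_{4/3}\|H_m\|_4\le C_m(k/d)^{3/4}\|H_m\|_2 .$$

Thus $\|H_m\|_2^2\le C_m(k/d)^{3/2}=o(k/d)$ for each fixed $m$. By (7), $\limsup k^{-1}\mathbb E\operatorname{tr}\Pi(X)\Pi(X')\le|\alpha|^{m_0}$ for every $m_0$. This proves the first claim.

*Conclusion.* The projector $\Pi_L$ is equivariant and almost surely has rank at most $2L$. Since the levels are nested,

$$\sum_{\ell\le L}\mathbb E\operatorname{tr}\Pi_\ell\Pi'_\ell\le L\,\mathbb E\operatorname{tr}\Pi_L\Pi'_L=o(L^2).$$

On the other hand, $\frac12\sum_{\ell\le L}(n_\ell+n'_\ell)\ge L^2/2$. Markov's inequality gives the second claim. □
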